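# A cutting-plane gradient algorithm for generalized LASSO with the optimal convergence rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized LASSO minimizes a smooth convex risk under $d$ separate $L_1$ constraints. Kim, Kim and Kim gave a gradient algorithm for it with error at most $2d^2M/m$ after $m$ iterations. We give an algorithm that uses one gradient and two line searches per iteration, satisfies the same bound, and also has error $O(d^2M\log^2(4p)/m^3)$, where $p$ is the number of inputs. Known cubic rates over the $L_1$ ball involve the spectral norm of the design, whereas ours involves only its column norms. The algorithm knows neither the design nor the loss, yet it adapts to the design. Its error is $O(m^{-3-2\alpha}\log^2(4p))$ when the Kolmogorov widths of the columns decay like $j^{-\alpha}$, and it is exponentially small in $m/\mathrm{rank}$. A lower bound shows that, in high dimension, the polynomial rates are optimal among deterministic methods, including the factor $\log^2p$.

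**Keywords:** Cutting planes, Gradient methods, Kolmogorov widths, LASSO, Oracle complexity

## 1. Introduction

The LASSO of Tibshirani (1996) fits a linear model under an $L_1$ constraint. Kim, Kim and Kim (2004) considered a version with a general smooth loss and $d$ constraints, which covers sparse kernel machines and multiclass logistic regression. Their algorithm is a block version of the method of Frank and Wolfe (1956). Their Theorem 1 bounds its error after $m$ iterations by $2d^2M/m$, where $M$ is a curvature constant. They asked for faster convergence near the optimum, and Kim (2006) named exponential convergence as a goal.

Several faster methods are now known. To compare them, take $d=1$. Let $L$ be the smoothness constant of the loss, $A$ the scaled design with $p$ columns, and $R$ its largest column norm. The bound above is then of order $LR^2/m$. Acceleration with the entropy gives $LR^2\log p/m^2$ (Nesterov, 2005), and the exponent 2 is optimal if one assumes only smoothness in the $L_1$ norm (Guzmán and Nemirovski, 2015). Away steps give linear convergence, at a speed governed by strong convexity and facial constants (Lacoste-Julien and Jaggi, 2015).

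Recently, Ouyang (2026) reached the exponent 3 for quadratics, and Martínez-Rubio et al. (2026) and Loginov et al. (2026) reached it for general objectives. The last of these bounds is of order $L\|A\|_{\rm op}^2\log m\log p/m^3$ in our notation. All three use smoothness in the Euclidean norm of the coefficients, so they pay $\|A\|_{\rm op}^2$ in place of $R^2$. With $n$ observations and standardized inputs, the ratio of the two lies between $p/n$ and $p$. These bounds are therefore polynomial in $p$ in the regime $p\gg n$.

For bilinear games with bounded columns, Karmarkar, O'Carroll and Sidford (2026) obtained accuracy $\varepsilon$ from $\tilde O(\varepsilon^{-2/3})$ products with $A$ and $A^\top$. This matches a lower bound of Kornowski and Shamir (2024) up to logarithms. Their method uses the bilinear form of the objective and direct access to the matrix.

We show that the rate

$$LR^2\min\Big\{\frac1m,\ \frac{\log^2p}{m^3}\Big\}$$

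is attainable for every smooth convex loss and every $d$, from gradients and line searches of the risk alone. The same algorithm is faster when the columns lie near low-dimensional subspaces. We also prove matching lower bounds. In particular, for high-dimensional problems the order $1/m$ is optimal only while $m=O(\log p)$.

These results count accesses to the data. Each iteration also solves a nonconvex auxiliary problem that does not touch the data. We do not bound its arithmetic cost, and our absolute constant is large.

Section 2 fixes the set-up and Section 3 describes the algorithm. Section 4 proves the upper bound and Section 5 the lower bound. Section 6 concludes.

## 2. The set-up of generalized LASSO

Divide each block of coefficients by its tuning parameter. The problem is then to minimize

$$C(w)=\mathcal L(Aw)\quad\text{over}\quad \mathcal S=\{w=(w^1,\dots,w^d):\ w^l\in\mathbb R^{p_l},\ \|w^l\|_1\le1\}.$$

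Here $A$ is a linear map into a Euclidean space $\mathcal H$, and $\mathcal L$ is convex with $L$-Lipschitz gradient on $\mathcal H$. The columns $a^l_k$ of $A$ in block $l$ satisfy $\|a_k^l\|\le R_l$, where $R_l>0$. Put

$$R=\sum_lR_l,\qquad p=\sum_lp_l,\qquad \bar p=\max_lp_l,\qquad \Lambda=\log(4\bar p),$$

and $\Delta C(w)=C(w)-\min_{\mathcal S}C$. Note that $\|A(w-w')\|\le2R$ for $w,w'\in\mathcal S$.

The relative widths of the design are $\omega_0=1$ and

$$\omega_j=\min_{\dim\mathcal E\le j}\ \max_{l,k}\ \operatorname{dist}(a_k^l,\mathcal E)/R_l,\qquad j\ge1,$$

where $\mathcal E$ ranges over subspaces of $\mathcal H$. We summarize them by the nonincreasing function

$$\eta(\tau)=\max_{k\ge1}\big(e^{-\tau}\omega_0\omega_1\cdots\omega_{k-1}\big)^{1/k},\qquad\tau>0.$$

This expression is familiar from entropy numbers of diagonal operators (Gordon, König and Schütt, 1987). The $\omega_j$ are nonincreasing and eventually zero, so

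$$e^{-\tau}\le\eta(\tau)\le1,\qquad \sum_{j\ge0}\log_+\frac{\omega_j}{\eta(\tau)}\le\tau. \tag{1}$$

**Example 1.** *Linear and logistic regression.* Take $\mathcal H=\mathbb R^n$, and let $a_k^l$ be an input vector multiplied by its tuning parameter. Then $L=2$ for the squared error and $L=1/4$ for the logistic loss. The multiclass model uses one copy of $\mathbb R^n$ per linear predictor and has $L\le1$. Any design of rank $\varrho\ge1$ has $\omega_\varrho=0$, so $\eta(\tau)\le e^{-\tau/\varrho}$.

**Example 2.** *Sparse kernel machines.* Here the columns are sections of kernels. If these are smooth in their centre, piecewise Taylor expansion in the centre gives polynomially decaying widths. Suppose $\omega_j\le K_0(j+1)^{-\alpha}$ for all $j$, with $\alpha>0$. Then $k!\ge(k/e)^k$ gives

$$\eta(\tau)\le K_0\max_k e^{-\tau/k}(e/k)^\alpha\le K_0(\alpha/\tau)^\alpha .$$

**Example 3.** *The matrix form of Kim, Kim and Kim.* Let $\mathcal H$ be the $n\times p$ matrices with the Frobenius norm. Let $Aw$ have columns $w_k^l\mathbf z_k^l$, where the $\mathbf z_k^l$ are the scaled inputs. Their constant satisfies $M\ge4L\max\|\mathbf z_k^l\|^2$. Taking every $R_l$ equal to $\max\|\mathbf z_k^l\|$ gives

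$$8LR^2\le2d^2M. \tag{2}$$

## 3. A cutting-plane gradient algorithm for generalized LASSO

Each iteration searches first towards a vertex of $\mathcal S$ and then towards a centre determined by the earlier gradients. We define the centre first.

Let $\mathcal W\subset\mathbb R_+^q$ be compact and convex, with support function $h(\cdot)=\max_{y\in\mathcal W}\langle\cdot,y\rangle$. A *cut* is a pair $(\xi,b)\in\mathbb R^q\times\mathbb R$ with $\xi\ne0$. A list of cuts $(\xi_j,b_j)_{j\le t}$ is *admissible* if some $y\in\mathcal W$ with positive coordinates satisfies $\langle\xi_j,y\rangle<b_j$ for all $j$.

For $\mu\in\mathbb R_+^t$, $z\in\mathbb R^q$ and $u_1,\dots,u_t$ in the Euclidean unit ball of $\mathbb R^q$, write

$$\nu_i=e^{z_i},\qquad D=\operatorname{diag}(\sqrt{\nu_i}),\qquad J=I+\sum_j\mu_ju_j\xi_j^\top D.$$

Define the potential

$$\Psi_t(\mu,u,z)=\sum_j\mu_jb_j+h\Big(-z-\sum_j\mu_j\xi_j\Big)+\sum_i\nu_i-\log|\det J|, \tag{3}$$

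and let $\Psi_t^*$ be its minimum. Choose a minimizer and put $P=I-J^{-1}$. The *centre* of the cuts is the point $y$ with

$$y_i=\nu_i-\tfrac12P_{ii}. \tag{4}$$

Lemma 2 shows that the centre of an admissible list exists and lies in $\mathcal W$.

Determinant potentials for cutting planes go back to Tarasov, Khachiyan and Erlikh (1988) and Vaidya (1996). Regularized versions appear in Lee, Sidford and Wong (2015) and Obozov and Gasnikov (2026). Maximizing the determinant over the $u_j$ follows Lewis (1978). In (3), the regularizing metric $D$ is itself a variable, tied to the exponential weights of entropic mirror descent. This is why only column norms enter the bound.

The algorithm runs in epochs. Consider an epoch of length $T$ that starts at a nonoptimal point $x_0$. Put

$$g_0=\nabla C(x_0),\quad G=\max_{w\in\mathcal S}\langle g_0,x_0-w\rangle>0,\quad \tau=\frac T{2000},\quad N=\frac\tau\Lambda,\quad N_l=\frac{NR_l}R .$$

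Take $q=2p+1$, with coordinates $y^l_{k,+}$, $y^l_{k,-}$ and one extra coordinate $y_\circ$. Define the linear map $\pi$ by $\pi(y)^l_k=(y^l_{k,+}-y^l_{k,-})/N_l$, and let

$$\mathcal W=\Big\{y\ge0:\ \sum_k(y^l_{k,+}+y^l_{k,-})=N_l\ \text{for all }l,\quad Gy_\circ=\langle g_0,x_0-\pi(y)\rangle\Big\}. \tag{5}$$

Then $\pi(\mathcal W)\subset\mathcal S$, and $y_\circ\le1$ on $\mathcal W$. The extra coordinate keeps the size of $g_0$ out of the final bound.

> Start at $w_0=0$. For $T=1,2,4,\dots$, run the following epoch.
>
> 1. Let $x_0$ be the current point, and form $\mathcal W$ by (5).
> 2. For $t=1,\dots,T$:
>
>    (a) Find a vertex of $\mathcal S$ minimizing $\langle g_{t-1},\cdot\rangle$. Let $x'$ minimize $C$ on the segment from $x_{t-1}$ to this vertex.
>
>    (b) Let $y^{(t)}$ be the centre of the first $t-1$ cuts of this epoch. Let $x_t$ minimize $C$ on the segment from $x'$ to $\pi(y^{(t)})$.
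>
>    (c) Compute $g_t=\nabla C(x_t)$. Add the cut $\xi_t=\pi^\top(g_t-g_0)-G\mathbf e_\circ$, $b_t=\langle\xi_t,y^{(t)}\rangle$.
>
> Stop whenever an iterate $x$ minimizes $\langle\nabla C(x),\cdot\rangle$ on $\mathcal S$, since it is then optimal.

Figure 1: Cutting-plane gradient algorithm for generalized LASSO

Let $w_m$ be the point after $m$ iterations in total, kept constant after a stop. The algorithm needs only the block sizes and the ratios $R_l/R$. With a common bound for all the $R_l$, these ratios equal $1/d$.

## 4. Convergence Analysis

**Theorem 1** *There is an absolute constant $K$ such that, for every $m\ge1$,*

$$\Delta C(w_m)\le LR^2\min\left\{\frac8{m+2},\ \ K\,\frac{\log^2(4\bar p)}{m^3}\ \eta\Big(\frac m{8000}\Big)^2\right\}. \tag{6}$$

By (2), the first bound is smaller than $2d^2M/m$. The factor $\eta^2$ in the second is always at most 1. It is at most $e^{-m/(4000\varrho)}$ for a design of rank $\varrho$, and it is $O(m^{-2\alpha})$ in Example 2.

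The proof uses three lemmas. The first describes the minimizers of the potential. The second shows that each cut lowers the potential by a constant. The third shows that it cannot fall far unless the error is small.

**Lemma 2** *For admissible cuts, $\Psi_t$ has a minimizer. At any minimizer, $J$ is symmetric and positive definite, and the point $y$ in (4) lies in $\mathcal W$. For each $j$ with $\mu_j>0$ we have $\|u_j\|=1$, and there is $s_j>0$ such that*

$$J^{-1}D\xi_j=s_ju_j,\qquad b_j-\langle\xi_j,y\rangle=s_j .$$

*With $\rho_j=\mu_js_j$, and summing over these $j$,*

$$P=\sum_j\rho_ju_ju_j^\top,\qquad 0\preceq P\preceq I,\qquad P_{ii}\le2\nu_i. \tag{7}$$

**Proof.** Let $\bar y$ witness admissibility. Then

$$\Psi_t\ge\sum_j\mu_j(b_j-\langle\xi_j,\bar y\rangle)+\sum_i(e^{z_i}-\bar y_iz_i)-q\log\Big(1+\|D\|_{\rm op}\sum_j\mu_j\|\xi_j\|\Big).$$

The right side tends to infinity with $\|(\mu,z)\|$. Since $\Psi_t$ is lower semicontinuous and finite at $\mu=0$, it has a minimizer, and $J$ is invertible there.

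If $\mu_j>0$, the gradient of $\log|\det J|$ in $u_j$ is $\mu_jJ^{-\top}D\xi_j\ne0$. Optimality over the unit ball gives $\|u_j\|=1$ and $J^{-\top}D\xi_j=s_ju_j$ with $s_j>0$. Hence $P=(J-I)J^{-1}=\sum\rho_ju_ju_j^\top\succeq0$, and $J$ is symmetric.

Suppose $J$ had an eigenvalue $-c<0$ with unit eigenvector $f$. Replacing every $u_j$ by $(I-2ff^\top)u_j$ would change this eigenvalue to $c+2$ and keep the others. This would lower $\Psi_t$. Therefore $J\succ0$ and $P\preceq I$.

Near the minimizer, $\Psi_t$ is a smooth function plus $h$ composed with a linear map. The first-order conditions in $(\mu,z)$ provide a subgradient $y\in\mathcal W$ of $h$ such that

$$-y_i+\nu_i-\tfrac12P_{ii}=0\ \ \text{for all }i,\qquad b_j-\langle\xi_j,y\rangle-s_j=0\ \ \text{if }\mu_j>0.$$

Finally, $y\ge0$ gives $P_{ii}\le2\nu_i$. ■

**Lemma 3** *Let $y$ be the centre of $t$ cuts, and add a cut $(\xi,b)$ with $b=\langle\xi,y\rangle$. If the enlarged list is admissible, then $\Psi_{t+1}^*\le\Psi_t^*-1/200$.*

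**Proof.** We modify the minimizer of $\Psi_t$ in two moves. Multipliers equal to zero stay zero and are omitted from all sums. Put

$$r=D^{-1}J^{-1}D\xi\ne0,\qquad s=\|Dr\|.$$

Multiplying $(\xi,b)$ by a positive number does not change $\Psi_{t+1}^*$. So we may assume $\max\{40s,\|r\|_\infty\}=1$. Let $\delta_j=-\langle u_j,Dr\rangle$. The identity $J^\top Dr=D\xi$ and (7) give

$$r=\xi+\sum_j\delta_j\mu_j\xi_j,\qquad|\delta_j|\le s,\qquad\sum_j\rho_j\delta_j^2\le s^2. \tag{8}$$

*First move.* Set $\mu_j'=(1+\delta_j)\mu_j$, $\mu_{t+1}'=1$, $u_{t+1}=0$ and $z'=z-r$. By (8), the argument of $h$ is unchanged. The new diagonal matrix is $D'=DZ$, where $Z=\operatorname{diag}(e^{-r_i/2})$. After conjugation by $Z$, the matrix in the determinant becomes

$$J_1=I+Z\sum_{j\le t}\mu_j'u_j\xi_j^\top D=(I+E)J,$$

where

$$E=\sum_j\rho_jc_ju_j^\top,\qquad c_j=\delta_jZu_j+(Z-I)u_j .$$

We have $(e^{-x/2}-1)^2\le x^2/2$ for $|x|\le1$. Thus (7) gives

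$$\sum_j\rho_j\|(Z-I)u_j\|^2=\sum_i(e^{-r_i/2}-1)^2P_{ii}\le s^2. \tag{9}$$

It follows that $\sum\rho_j\|c_j\|^2\le(e^{1/2}+1)^2s^2\le9s^2$. Factor $E$ as $[\sqrt{\rho_j}c_j]\,[\sqrt{\rho_j}u_j]^\top$, where brackets list columns. By (7),

$$\|E\|_F\le3s,\qquad\|E\mathbf e_i\|\le3s\sqrt{P_{ii}}\le3s\sqrt{2\nu_i}. \tag{10}$$

Next, (8), (9) and the Cauchy–Schwarz inequality give

$$\begin{aligned}\operatorname{tr}E&=\sum_j\rho_j\delta_j+\sum_j\rho_j\delta_j\langle(Z-I)u_j,u_j\rangle+\sum_i(e^{-r_i/2}-1)P_{ii}\\&\ge\sum_j\rho_j\delta_j-s^2-\tfrac12\sum_ir_iP_{ii}.\end{aligned}$$

As $\|E\|_F\le1/2$, the power series of the logarithm gives $\log\det(I+E)\ge\operatorname{tr}E-\|E\|_F^2$. Also $\sum\nu_i(e^{-r_i}-1)\le-\langle\nu,r\rangle+s^2$. By Lemma 2 and (8), the first move therefore raises the potential by at most

$$b+\sum_j\delta_j\mu_j(b_j-s_j)-\langle y,r\rangle+11s^2=b-\langle\xi,y\rangle+11s^2=11s^2 .$$

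*Second move.* Choose $z''\ge z'$, with diagonal matrix $D''$. This does not increase the term $h$, because $\mathcal W\subset\mathbb R_+^q$. Replace each old $u_j$ by $(D'')^{-1}D'u_j$, which stays in the unit ball, and let $u_{t+1}=u$. After conjugation by $D''$, the determinant is

$$\det(DJ_1D^{-1}+D''u\xi^\top)=\det J_1\,\big(1+\langle D''r',u\rangle\big),\qquad r'=D^{-1}J_1^{-\top}D\xi .$$

Taking the best unit vector $u$, we obtain

$$\Psi_{t+1}^*-\Psi_t^*\le11s^2+\sum_i(e^{z_i''}-e^{z_i'})-\log(1+\|D''r'\|). \tag{11}$$

The vectors $r$ and $r'$ satisfy $(I+E^\top)Dr'=Dr$. Hence (10) gives

$$\frac s{1+3s}\le\|Dr'\|\le2s,\qquad|r_i-r_i'|=\frac{|\langle E\mathbf e_i,Dr'\rangle|}{\sqrt{\nu_i}}\le9s^2<0.01 .$$

If $s=1/40$, take $z''=z'$. Then $\|D''r'\|\ge e^{-1/2}/43$, and the right side of (11) is at most $0.007-0.013$.

Otherwise $|r_i|=1$ for some $i$. Increase $e^{z_i'}$ by $1/4$ and keep the other coordinates. Then $\|D''r'\|\ge0.495$, and the right side of (11) is at most $0.007+0.25-0.4$. Both values are below $-1/200$. ■

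**Lemma 4** *Every epoch with $\tau\ge3$ ends at a point with*

$$\Delta C(x_T)\le2\cdot10^{10}\,LR^2\Lambda^2\,\eta(\tau)^2/\tau^3 .$$

**Proof.** Write $\Delta_t=\Delta C(x_t)$, $\varepsilon=\Delta_T$, $\eta=\eta(\tau)$ and $v_t=\nabla\mathcal L(Ax_t)$, so that $g_t=A^\top v_t$. The $\Delta_t$ are nonincreasing, and we may assume $\varepsilon>0$.

*The cuts.* Let $w^*$ be optimal. Since $\langle g_0,x_0-w^*\rangle\ge\Delta_0>0$, there is $y^*\in\mathcal W$ with $\pi(y^*)=w^*$ and $y^*_\circ>0$. The line search in (b) gives $\langle g_t,\pi(y^{(t)})-x_t\rangle\ge0$. This is a standard coupling device; see Martínez-Rubio et al. (2026, Section 2). By (5),

$$b_t-\langle\xi_t,y^*\rangle=\langle g_t,\pi(y^{(t)})-w^*\rangle\ge\langle g_t,x_t-w^*\rangle\ge\Delta_t>0. \tag{12}$$

Move the blocks of $y^*$ slightly towards constant vectors, and adjust $y_\circ$ according to (5). The resulting point witnesses admissibility. This argument applies in every epoch, so the algorithm is well defined until it stops. Lemma 3 now gives

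$$\Psi_0^*-\Psi_T^*\ge T/200=10\tau. \tag{13}$$

*The two ends of the potential.* Take $z_\circ=0$ and $e^{z_i}=N_l/(2p_l)$ on block $l$. This shows

$$\Psi_0^*\le\sum_lN_l\log(2p_l/N_l)+N+1 .$$

At a minimizer of $\Psi_T$, put $\theta=\sum_j\mu_j\Delta_j+\frac12\sum_i\nu_i$. Bound $h$ from below using $y^*$. Then (12) and the inequality $\frac12e^z-yz\ge y(1-\log 2y)$ for $y\ge0$ give

$$\Psi_T^*\ge\theta+\sum_lN_l(1-\log2N_l)-\log|\det J| .$$

Here we used $y_i^*\le N_l$ on block $l$ and $y^*_\circ\le1$. Since $\sum N_l\log(4p_l)\le N\Lambda=\tau$, (13) implies

$$9\tau-1\le\log|\det J|-\theta. \tag{14}$$

*The gradients.* For $f,f'\in\mathcal H$ we have (Nesterov, 2004, Theorem 2.1.5)

$$\mathcal L(f)-\mathcal L(f')\ge\langle\nabla\mathcal L(f'),f-f'\rangle+\|\nabla\mathcal L(f)-\nabla\mathcal L(f')\|^2/(2L).$$

If $f$ and $f'$ are the images of the start and the end of a line search, the inner product is nonnegative. An iteration has two line searches, so $\|v_t-v_{t+1}\|^2\le4L(\Delta_t-\Delta_{t+1})$.

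Let $V$ have rows $(v_t-v_{t+1})^\top/\Delta_t$ for $1\le t<T$, and a zero last row. Then

$$\|V\|_F^2\le4L\sum_{t=1}^{T-1}\Big(\frac1{\Delta_{t+1}}-\frac1{\Delta_t}\Big)\le\frac{4L}\varepsilon. \tag{15}$$

Let $B=A\pi$. Its columns have norm at most $R/N$, and $\xi_t=B^\top(v_t-v_0)-G\mathbf e_\circ$.

A full step to the vertex in (a) shows that $\Delta C(w_1)\le2LR^2$. This is not the first epoch, so $\Delta_0\le2LR^2$. The same step from $x_0$ shows $G\le\Delta_0+2LR^2\le4LR^2$. Since $\|v_T-v_0\|\le2LR$ and $1/N\le\Lambda$, we get

$$\|\xi_T\|_\infty\le4LR^2\Lambda. \tag{16}$$

*The determinant.* Let $U=[u_1,\dots,u_T]$ and $\Gamma=\operatorname{diag}(\sqrt{\mu_j\Delta_j})$. Let $Q$ be the $T\times T$ matrix with $Q_{jt}=\Delta_t/\Delta_j$ for $t\ge j$, and zero otherwise. Row $j$ of $QV$ is $(v_j-v_T)^\top/\Delta_j$. Because $\xi_j=\xi_T+B^\top(v_j-v_T)$,

$$J=I+X+Y,\qquad X=(U\Gamma)\,\Gamma\,Q\,V\,(BD),\qquad Y=(U\mu)\,\xi_T^\top D .$$

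We bound the $k$th singular value $\sigma_k$ of each factor of $X$.

- The Frobenius norms give $\sigma_k(U\Gamma)\le\sqrt{\theta/k}$, $\sigma_k(\Gamma)\le\sqrt{\theta/k}$ and $\sigma_k(V)\le2\sqrt{L/(\varepsilon k)}$.

- For $k\le T$, split the indices into $k$ consecutive groups of size at most $\lceil T/k\rceil$. In each of the first $k-1$ groups of rows, the part of $Q$ to the right of the diagonal block has rank one. What remains is block diagonal, with entries in $[0,1]$. Hence $\sigma_k(Q)\le2T/k$.

- Put $j=\lfloor k/2\rfloor$, and let $\Pi$ project onto a subspace attaining $\omega_j$, with $\Pi=0$ if $j=0$. Then $\|(I-\Pi)BD\|_F\le\omega_j(R/N)\sqrt{2\theta}$. Hence
$$\sigma_k(BD)\le\sigma_{k-j}((I-\Pi)BD)\le2\omega_j(R/N)\sqrt{\theta/k}.$$

The product of the five bounds is

$$\frac{\omega_{\lfloor k/2\rfloor}}\eta\Big(\frac{\kappa\sqrt\theta}k\Big)^3,\qquad\text{where}\quad\kappa^3=\frac{8\eta TR}N\sqrt{\frac L\varepsilon}=16000\,\eta R\Lambda\sqrt{\frac L\varepsilon}.$$

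Write $\Phi(X)=\sum_k\log(1+\sigma_k(X))$. We use three classical inequalities:

$$\log|\det(I+X)|\le\Phi(X),\qquad\Phi(X_1\cdots X_5)\le\sum_k\log\Big(1+\prod_{i=1}^5\sigma_k(X_i)\Big),$$

$$\Phi(X+Y)\le\Phi(X)+\Phi(Y).$$

The first two follow from the product inequalities of Weyl and Horn (Horn and Johnson, 1991, Section 3.3). The third is in Seiler and Simon (1975). By (1) and $\int_0^\infty\log(1+x^{-3})\,dx=2\pi/\sqrt3<4$,

$$\Phi(X)\le\sum_{k\ge1}\log_+\frac{\omega_{\lfloor k/2\rfloor}}\eta+\sum_{k\ge1}\log\Big(1+\Big(\frac{\kappa\sqrt\theta}k\Big)^3\Big)\le2\tau+4\kappa\sqrt\theta .$$

The matrix $Y$ has rank at most one. By (16) and $\|\mu\|_1\le\theta/\varepsilon$, its norm is at most $6LR^2\Lambda\theta^{3/2}/\varepsilon$. Since $\log(1+x^3)\le2x$ for $x\ge0$,

$$\Phi(Y)\le\log(1+6LR^2\Lambda/\varepsilon)+2\sqrt\theta .$$

*Conclusion.* We have $(4\kappa+2)\sqrt\theta-\theta\le(2\kappa+1)^2\le8\kappa^2+2$. Inserting these bounds in (14) and using $\tau\ge3$,

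$$6\tau\le8\kappa^2+\log(1+6LR^2\Lambda/\varepsilon).$$

If $8\kappa^2\ge2\tau$, then $\kappa^6\ge\tau^3/64$, which gives the claim. Otherwise the logarithm exceeds $4\tau$, so $\varepsilon\le12LR^2\Lambda e^{-4\tau}$. The claim then follows from $e^{-2\tau}\le\eta^2$, $e^{-2\tau}\le\tau^{-3}$ and $\Lambda\ge1$. ■

**Proof of Theorem 1.** Step (b) never increases $C$. By smoothness and convexity, step (a) gives

$$\Delta C(w_m)\le(1-\gamma)\Delta C(w_{m-1})+2\gamma^2LR^2\qquad\text{for all }\gamma\in[0,1].$$

Take $\gamma=2/(m+1)$. Since $m/(m+1)^2\le1/(m+2)$, induction gives the first bound in (6).

The last epoch completed by iteration $m$ has length $T>m/4$, so its $\tau$ exceeds $m/8000$. If $\tau\ge3$, the second bound follows from Lemma 4 and the monotonicity of $\eta$ and of $C(w_m)$. If $\tau<3$, then $m<24000$ and $\eta(m/8000)\ge e^{-3}$. The second bound then follows from the first, once $K$ is large enough. ■

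**Remark (smoothness on the feasible set only).** All four models of Kim, Kim and Kim have globally smooth losses, but their theorem assumes smoothness only on the feasible set. Under that assumption the first bound in (6) is unchanged, and

$$\Delta C(w_m)=O\big(LR^2\Lambda^2\log(2m)/m^3\big).$$

Only (15) needs a new proof. Restrict $\mathcal H$ to the range of $A$, where $A\mathcal S$ has nonempty interior. On an open convex set, a convex function with $L$-Lipschitz gradient satisfies

$$\|\nabla\mathcal L(f)-\nabla\mathcal L(f')\|^2\le L\langle\nabla\mathcal L(f)-\nabla\mathcal L(f'),f-f'\rangle$$

(Pérez-Aros and Vilches, 2019). This extends to $A\mathcal S$ by continuity.

Parametrize the segment travelled in a line search by $t\in[0,1]$, with value $\varphi(t)$ and loss gradient $v(t)$. As $\varphi$ is convex and nonincreasing,

$$\|v(2t)-v(t)\|^2\le-Lt\varphi'(t)\le2L\big(\varphi(t/2)-\varphi(t)\big),\qquad t\le\tfrac12.$$

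Summing over $t=2^{-1},\dots,2^{-k}$ with Cauchy–Schwarz gives

$$\|v(1)-v(0)\|\le\sqrt{2Lk(\varphi(0)-\varphi(1))}+2LR\,2^{-k}.$$

Take $2^k=T^2$. Then either $\varepsilon<LR^2/T^3$ or $\|V\|_F^2\le(8k+32)L/\varepsilon$, and the rest of the proof applies.

**Remark (sparsity).** The iterates may be dense, but Maurey's sampling argument (Pisier, 1981) restores sparsity without using the data. In block $l$, average $\lceil kR_l/R\rceil$ independent signed coordinate vectors with mean $w_m^l$. The result is feasible and has at most $k+d$ nonzero entries. By smoothness, its expected error is at most $\Delta C(w_m)+LR^2/(2k)$. Thus the accuracy $O(LR^2/k)$ with $k+d$ features needs only $O((k\Lambda^2)^{1/3})$ iterations.

## 5. Optimality of the convergence rate

The lower bound allows more information than our algorithm uses. The method knows the loss. In each *round*, it submits any pair $(w,v)$ and receives $Aw$ and $A^\top v$. Two rounds suffice to compute a gradient or to carry out a line search.

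**Theorem 5** *Let $T\ge1$, $p_1=\dots=p_d=\bar p>(T+1)^2$ and $0<\omega\le1$. Consider a deterministic method that uses $T-1$ rounds and returns $\hat w\in\mathcal S$. There is a least squares problem with smoothness $L$, with $\operatorname{rank}A\le T+1$ and $\|a_k^l\|\le\omega R_l$, for which*

$$\Delta C(\hat w)\ge\frac{LR^2\omega^2}{80}\min\left\{\frac1T,\ \frac{\log^2\big(\bar p/(T+1)^2\big)}{T^3}\right\}.$$

**Proof.** We use a resisting oracle and a chain of rows, as in Nesterov (2004) and Kornowski and Shamir (2024). The vertex argument of Beck and Fiala (1981) keeps one column hidden.

Put $\gamma=((T+1)^2/\bar p)^{1/T}\in(0,1)$ and $c=\omega/\sqrt5$. Fix a unit vector $f_0\in\mathcal H=\mathbb R^{2T+1}$, and let $\mathcal L(f)=\frac L2\|f-cRf_0\|^2$. Block $l$ of $A$ will be $cR_lA_0$, where

$$A_0=f_0\mathbf 1^\top+\sum_{t=1}^Tf_t\zeta_t^\top$$

and $f_0,\dots,f_T$ are orthonormal. With $x=\sum_lR_lw^l/R$, we have $Aw=cRA_0x$ and

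$$C(w)=\frac{Lc^2R^2}2\Big[(1-\langle\mathbf 1,x\rangle)^2+\sum_{t=1}^T\langle\zeta_t,x\rangle^2\Big]. \tag{17}$$

Let $(x_t,v_t)$ represent the query in round $t$. Treat the output as query $T$, with $v_T=0$. Set $x_0=\phi_0=\mathbf 1$ and $\psi_0=0$.

After query $t$, choose a unit vector $f_t$ orthogonal to $f_0,\dots,f_{t-1},v_1,\dots,v_t$. Choose $\phi_t$ to be a vertex of

$$\{\phi:\ 0\le\phi\le\phi_{t-1},\quad\langle\phi,x_j\rangle=\gamma\langle\phi_{t-1},x_j\rangle\ \text{ for }0\le j\le t\}.$$

This polytope is nonempty, since it contains $\gamma\phi_{t-1}$. Put $\psi_t=\phi_{t-1}-\phi_t$ and $\zeta_t=\psi_t-\gamma\psi_{t-1}$.

For $1\le j<t$,

$$\langle\psi_t,x_j\rangle=(1-\gamma)\gamma\langle\phi_{t-2},x_j\rangle=\gamma\langle\psi_{t-1},x_j\rangle .$$

Thus $\zeta_t\perp x_j$ and $f_t\perp v_j$. Later terms of $A_0$ do not change earlier answers, so the whole interaction is consistent with one matrix.

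The $\psi_t$ are nonnegative and $\sum_t\psi_t\le\mathbf 1$. Hence $\sum_t|(\zeta_t)_i|\le2$, and the columns of $A_0$ have norm at most $\sqrt5$, as required.

At most $t+1$ coordinates of the vertex $\phi_t$ lie strictly between their bounds. So at most $T(T+3)/2<(T+1)^2$ coordinates of $\phi_T$ lie outside $\{0,1\}$. The coordinates of $\phi_T$ sum to $\bar p\gamma^T=(T+1)^2$, so $(\phi_T)_i=1$ for some $i$. Then $(\zeta_t)_i=0$ for all $t$. Taking $w^l=\mathbf e_i$ in every block gives $C=0$.

On the other hand, $\sum_t\zeta_t=(1-\gamma)\mathbf 1-(\phi_T-\gamma\phi_{T-1})$. With $s=\langle\mathbf 1,x_T\rangle$, this gives $\sum_t\langle\zeta_t,x_T\rangle=(1-\gamma)s$. At the output, the bracket in (17) is therefore at least

$$(1-s)^2+\frac{(1-\gamma)^2s^2}T\ge\frac{(1-\gamma)^2}{2T}.$$

The theorem follows from $1-\gamma\ge\frac12\min\{1,\log(1/\gamma)\}$. ■

**Corollary 6** *Fix $\alpha\ge0$. Let $m\ge3$, and let every block have size $\bar p\ge(2m+2)^3$. Consider all problems with $\omega_j\le(j+1)^{-\alpha}$, and deterministic methods that use $m$ gradients and line searches in total. Up to constants depending only on $\alpha$, the smallest worst-case error is*

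$$LR^2\min\Big\{\frac1m,\frac{\log^2\bar p}{m^3}\Big\}\quad\text{if }\alpha=0,\qquad\qquad\frac{LR^2\log^2\bar p}{m^{3+2\alpha}}\quad\text{if }\alpha>0\text{ and }m\ge\log\bar p .$$

**Proof.** The upper bounds follow from Theorem 1 with $\lfloor m/3\rfloor$ iterations and from Example 2. For the lower bounds, apply Theorem 5 with $T=2m+1$ and $\omega=(T+1)^{-\alpha}$. The hard design has $\omega_j\le\omega$ for $1\le j\le T$ and $\omega_j=0$ for $j>T$, so it belongs to the class. Also $\log(\bar p/(T+1)^2)\ge\frac13\log\bar p$. ■

## 6. Conclusions

We improved the rate $1/m$ for the generalized LASSO to $\min\{1/m,\log^2p/m^3\}$, with a constant that depends on the design only through its column norms. The same algorithm benefits from small widths without knowing them, and it converges exponentially at a speed set by the rank. In high dimension, no deterministic method improves the polynomial rates in the ranges of Corollary 6, even for least squares with direct products by the design. This optimality is over classes of designs: for orthogonal columns, the bound of Loginov et al. (2026) has a smaller logarithmic factor when $m<p$.

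Our proof gives $K$ of order $10^{22}$, and we have no polynomial-time procedure for computing the centres. Finding a practical version remains open, as does the optimal rate for randomized methods.
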